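# Exact High-resolution Thresholds for Codecell Convexity in Two-description Scalar Quantizers: Absolute Error and Large Powers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dumitrescu and Wu design balanced fixed-rate two-description scalar quantizers (2DSQ) with convex codecells. By comparison with one family of index assignments, they argue that under $r$-th power distortion convexity costs nothing at high resolution when the channel loss rate is at least $1/(2^{r+1}+1)$. We ask how far this bound can be lowered when all 2DSQ's compete, for a source with a continuous density on a compact interval. For absolute error it cannot be lowered: convex codecells are asymptotically optimal if and only if the loss rate is at least $1/5$. The same converse gives an exact segment of the trade-off between central and side distortions.**

**We also determine the exact threshold for every $r\ge400$. It is set by a periodic assignment with five central codecells for every four side codecells. As $r\to\infty$ it is asymptotic to $2^{-34/21}(3/7)^r$, exponentially below the published value. For squared error we obtain only bounds: convex codecells are asymptotically optimal at loss rates of at least $1/7$, and are not at loss rates of at most $0.0666$.**

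***Index Terms*—Multiple description quantization, codecell convexity, index assignment, high-resolution converse.**

## I. Introduction

The design of multiple description scalar quantizers began with Vaishampayan [9], who separated the choice of an index assignment from the optimization of thresholds and reproduction values. His iterative algorithm finds a local optimum. Dumitrescu and Wu [3] gave a fast Lagrangian algorithm that finds the global optimum among balanced 2DSQ's whose side codecells are convex, that is, intervals. They studied this class further in [4]. Effros and Muresan [6] had shown that convexity can exclude the best quantizer, so it is important to know when the restriction is harmless.

Section VII of [3] proposes an answer at high resolution. It compares convex quantizers with the diagonal index assignments analyzed by Vaishampayan and Batllo [10], and arrives at the critical loss rate $1/(2^{r+1}+1)$. The comparison covers a single family, and its side distortion formula is derived for a growing number of diagonals. Hence it proves neither that convex codecells are optimal above this rate nor that they can be beaten below it.

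Other optimality results also fix part of the quantizer. Zhang, Klejsa and Kleijn [11] find the best index assignment for prescribed uniform central and side codebooks under squared error. Berger-Wolf and Reingold [2], and Balogh and Csirik [1], bound the spread of an assignment, measured by counting central codecells. Tian and Hemami [8] showed, however, that unequal central codecells can lower the distortion. Our question therefore needs a converse in which the assignment, the codecells and the reproduction values are all free.

We prove such converses, with matching constructions, for $r=1$ and for every $r\ge400$. To our knowledge these are the first exact thresholds for the optimality of convex codecells among all balanced 2DSQ's. For $r=1$ the value in [3] turns out to be correct. For large $r$ convex codecells remain optimal at exponentially smaller loss rates than [3] predicts. For $1<r<400$ our bounds do not meet.

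Section II states the problem, and Section III reduces it to an inequality for labelings of the line. Section IV gives two nonconvex constructions. The converses are in Sections V and VI, and Section VII summarizes what remains open. The longer proofs are in the appendices.

## II. Problem Formulation and Existing Criterion

Let $X$ have a continuous pdf $f$ on a compact interval. The distortion measure is $|x-y|^r$ with $r\ge1$, and we write $n=r+1$. A $K$-level balanced 2DSQ $\mathbf Q=(Q_1,Q_2,Q_0)$ has two side quantizers, each with at most $K$ measurable codecells. The codecells of the central quantizer $Q_0$ are the intersections of side codecells. The three decoders are arbitrary. We call $\mathbf Q$ convex if its side codecells are intervals.

Suppose that each description arrives alone with probability $\omega>0$, and that both arrive with probability $\omega_0>0$. Put $\rho=\omega_0/\omega$. Apart from a term that does not depend on the design, the expected distortion is $\omega$ times
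$$\Delta(\mathbf Q)=\rho D(Q_0)+D(Q_1)+D(Q_2).$$
For independent channels with success probability $q$ we have $\rho=q/(1-q)$, so the loss rate is $1/(1+\rho)$.

Let $\Delta_K$ be the infimum of $\Delta$ over all $K$-level balanced 2DSQ's, and $\Delta^c_K$ the infimum over the convex ones. We say that convex codecells are *asymptotically optimal* if $\Delta_K/\Delta^c_K\to1$ as $K\to\infty$, with $f$, $r$ and $\rho$ fixed. The criterion proposed in [3] is
$$\rho\le2^{r+1}.\tag{1}$$

Define
$$\kappa=\frac1{n2^r}\Big(\int f^{1/n}\Big)^n,\qquad c=\rho+2^n.$$
The least distortion of a single $M$-level quantizer is $(\kappa+o(1))M^{-r}$ [7, Theorem 6.2]. A convex 2DSQ has at most $2K-1$ central codecells. This gives the lower bound in
$$\lim_{K\to\infty}(2K)^r\Delta^c_K=\kappa c.\tag{2}$$
The upper bound comes from the staggered assignment, which is the case $\varepsilon=0$ in Section IV.

## III. Graph Representation

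We write $|S|$ for Lebesgue measure and ignore null sets. Take two finite sets of vertices, called the two *sides*, with $V$ vertices in all. A *labeling* assigns disjoint bounded measurable sets $C_e\subset\mathbf R$, possibly empty, to the pairs $e$ of vertices on opposite sides. We call these sets *cells*. The degree of a vertex is the number of its nonempty cells. Put
$$S_v=\bigcup_{e\ni v}C_e,\qquad \ell_e=|C_e|,\qquad m_v=|S_v|,\qquad L=\sum_e\ell_e=\frac12\sum_vm_v.$$
Thus the $C_e$ represent central codecells and the $S_v$ represent side codecells.

The normalized distortion of a set is
$$J(S)=n2^r\min_z\int_S|x-z|^r\,dx.$$
We have $J(S)\ge|S|^n$, with equality for intervals. Define
$$H=\rho\sum_e\ell_e^n+\sum_vJ(S_v),\qquad E=H-ncL+rcV.$$

We call $\rho$ *admissible* if $E\ge0$ for every labeling. Dilation by $t$ multiplies $H$ by $t^n$ and $L$ by $t$. Minimizing $E$ over $t$ shows that $\rho$ is admissible exactly when every labeling satisfies
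$$H\ge cL^n/V^r.\tag{3}$$

**Proposition 1.** If $\rho$ is admissible, so is every smaller positive value. At every admissible $\rho$, convex codecells are asymptotically optimal.

For the constructions we use periodic labelings of the whole line. A *pattern* has an even period $T$, bounded sets $S_v$, and $T/2$ vertices of each side per period. It has finitely many nonempty cells per period, all intervals. Let $\alpha$ and $\beta$ be the values of $\sum\ell_e^n$ and $\sum J(S_v)$ per unit length.

**Proposition 2.** For every pattern there are $K$-level balanced 2DSQ's with
$$(2K)^rD(Q_0)\le\kappa\alpha+o(1),\qquad(2K)^r\big(D(Q_1)+D(Q_2)\big)\le\kappa\beta+o(1).$$
They are convex if all $S_v$ are intervals.

Both propositions are proved in Appendix A. By (2), a pattern with $\rho\alpha+\beta<c$ shows that convex codecells are not asymptotically optimal.

## IV. Two Nonconvex Patterns

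The first pattern is a three-diagonal assignment as in [9], with unequal cells in the spirit of [8]. The vertices are the integers, and parity determines the side. Fix $0\le\varepsilon\le1/2$. For each integer $j$ assign
$$[2j,2j+\varepsilon)\to\{2j-1,2j+2\},\qquad[2j+\varepsilon,2j+1)\to\{2j,2j+1\},$$
$$[2j+1,2j+2)\to\{2j+1,2j+2\}.$$
For odd $v$ the set $S_v$ is an interval of length 2. For even $v$ it is a translate of
$$S_0=[-2,-2+\varepsilon)\cup[-1,0)\cup[\varepsilon,1).$$
At $\varepsilon=0$ this is the convex staggered assignment, with $\rho\alpha+\beta=c$. Reproducing $S_0$ by $0$ gives
$$\rho\alpha+\beta\le c+\tfrac n2(4^r-\rho)\varepsilon+o(\varepsilon).\tag{4}$$
For $r=1$ the median of $S_0$ is $-\varepsilon$, and integration gives exactly
$$\alpha=1-\varepsilon(1-\varepsilon),\qquad\beta=4\big(1+\varepsilon(1-\varepsilon)\big).\tag{5}$$

The second pattern is made of four-cycles, which we call *diamonds*. Take consecutive intervals $I_0,\dots,I_5$ with lengths $\mathbf x=(x_0,\dots,x_5)$, $x_i\ge0$. One side has the codecells $I_0\cup I_1\cup I_2$ and $I_3\cup I_4\cup I_5$. The other has $I_1\cup I_3$ and $I_2\cup I_4$. Let $G(\mathbf x)$ be the sum of $J$ over these four sets, and put
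$$M(\mathbf x)=\frac{x_0+x_5}2+\sum_{i=1}^4x_i,\qquad F(\mathbf x)=\frac{x_0^n+x_5^n}2+\sum_{i=1}^4x_i^n.$$

Tile the line alternately with the diamond and its mirror image. Neighboring copies share their end interval, and the two sides are exchanged from one copy to the next. If $M=4$, this is a pattern of period 8 with $\alpha=F/4$ and $\beta=G/4$. Define
$$\rho_d(r)=\inf\left\{\frac{G(\mathbf x)-4\cdot2^n}{4-F(\mathbf x)}\ :\ M(\mathbf x)=4,\ F(\mathbf x)<4\right\}.\tag{6}$$
If $\rho>\rho_d(r)$, some diamond pattern has $\rho\alpha+\beta<c$. Together with (4) and Proposition 2, this proves the following.

**Proposition 3.** If $\rho>\min\{4^r,\rho_d(r)\}$, convex codecells are not asymptotically optimal.

The measures of the four side codecells add up to $2M$, so $G\ge4\cdot2^n$ when $M=4$. Thus for $\rho\le\rho_d(r)$ we have $\rho F+G\ge4c$ whenever $M=4$. By homogeneity, for all $\mathbf x$,
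$$\rho F+G\ \ge\ 4c(M/4)^n\ \ge\ ncM-4rc\qquad(\rho\le\rho_d(r)).\tag{7}$$

**Remark 1.** Let $r=2$. Two intervals of lengths $a,b$ separated by a gap $g$ have
$$J=(a+b)^3+12abg\Big(1+\frac g{a+b}\Big).$$
For $\mathbf x=(0.85,\,0.91,\,0.665,\,0.665,\,0.91,\,0.85)$ we find $M=4$, $F<2.7095$ and $G<50.072$. Hence $\rho_d(2)<14.01$. The loss rate $0.12$ quoted in [3] therefore cannot be lowered to $0.0666$.

## V. The Threshold for Absolute Error

Number the vertices of each side in the order of their reproduction values. The resulting index assignment matrix has $V-1$ antidiagonals. Splitting the mass of an antidiagonal among several cells lowers the central distortion. But the two sides order these cells in opposite ways, so every pair of points from two such cells is misordered by one side. For $r=1$ the resulting loss offsets the gain as long as $\rho\le4$. The precise statement is proved in Appendix B.

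**Proposition 4.** For $r=1$ and $\rho=4$, every labeling satisfies $H\ge16L^2/(2V-1)$.

Here $c=8$, so (3) holds. Propositions 1 and 3 now give our first main result.

**Theorem 1.** For $r=1$ and every continuous pdf on a compact interval, convex codecells are asymptotically optimal if and only if $\rho\le4$. For independent channels this means a loss rate of at least $1/5$.

The same converse proves that certain nonconvex quantizers are optimal.

**Corollary 1.** Let $r=1$ and $0\le u\le1/4$. Consider sequences of $K$-level balanced 2DSQ's with
$$\tfrac12\big(D(Q_1)+D(Q_2)\big)\le(1+u+o(1))\,\kappa/K.$$
The least value of $\liminf 2KD(Q_0)/\kappa$ over these sequences is $1-u$.

*Proof.* Theorem 1 at $\rho=4$ and (2) give the lower bound. It is attained by (5) and Proposition 2, with $\varepsilon(1-\varepsilon)=u$. □

**Corollary 2.** For every $r\ge1$, convex codecells are asymptotically optimal if $\rho\le(1+1/r)2^r$.

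*Proof.* The inequality $E\ge0$ for $r=1$, $\rho=4$ says that, for any labeling and any points $z_v$,
$$\sum_e\ell_e^2+\sum_v\int_{S_v}|x-z_v|\,dx\ge4L-2V.$$
We have $\ell^n\ge r\ell^2-(r-1)\ell$. Also,
$$\int_S\big(|x-z|-|x-z|^r\big)\,dx\le2\int_0^1(t-t^r)\,dt=1-\frac2n.$$
With $\rho=n2^r/r$ these inequalities give
$$\frac H{n2^r}\ge\Big(3+\frac1r\Big)L-\Big(3-\frac2n\Big)V=\frac{ncL-rcV}{n2^r}.$$
So this $\rho$ is admissible, and Proposition 1 applies. □

## VI. The Threshold for Large Powers

For large $r$ and $\rho=\rho_d(r)$, a labeling that minimizes $E$ obeys two constraints. Its cells have measure at most about 1, and its side codecells have diameter at most about $7/3$. Under these constraints the graph breaks into vertices of degree at most two, diamonds, and clusters that cover too little length for their number of vertices. None of these parts has a negative share of $E$. The details are in Appendix C.

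**Proposition 5.** For every $r\ge400$, the value $\rho_d(r)$ is admissible.

The growth of (6) is computed in Appendix D.

**Proposition 6.** As $r\to\infty$, $\rho_d(r)=(2^{34/21}+o(1))(7/3)^r$.

Combining these with Propositions 1 and 3 gives our second main result.

**Theorem 2.** For every $r\ge400$ and every continuous pdf on a compact interval, convex codecells are asymptotically optimal if and only if $\rho\le\rho_d(r)$. The critical loss rate $1/(1+\rho_d(r))$ is asymptotic to $2^{-34/21}(3/7)^r$ as $r\to\infty$.

Thus the right side of (1) can be enlarged by a factor asymptotic to $2^{13/21}(7/6)^r$, and by no more. Table I compares the results with (1).

| $r$ | criterion of [3] | convex codecells asymptotically optimal | not asymptotically optimal |
|---|---|---|---|
| $1$ | $\rho\le4$ | $\rho\le4$ | $\rho>4$ |
| $2$ | $\rho\le8$ | $\rho\le6$ | $\rho\ge14.01$ |
| $\ge400$ | $\rho\le2^{r+1}$ | $\rho\le\rho_d(r)$ | $\rho>\rho_d(r)$ |

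TABLE I. Proved ranges of $\rho=\omega_0/\omega$.

## VII. Conclusion

For absolute error and for powers $r\ge400$, we have found exactly when the convexity constraint of [3] is harmless at high resolution. The published criterion is sharp in the first case and exponentially conservative as $r$ grows. In both cases the threshold does not depend on the density.

The exact threshold for $1<r<400$ is not determined here. In particular, for squared error our bounds limit any improvement of (1) but neither prove nor refute it. We conjecture that the threshold for $r=2$ is $\rho_d(2)$.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For a fixed labeling, $E$ is affine in $\rho$. At $\rho=0$,
$$E\ge2^n\sum_v\big[(m_v/2)^n-n(m_v/2)+r\big]\ge0.$$
This proves the first assertion.

Now let $\rho$ be admissible, and take $K$-level 2DSQ's with $K^r\Delta$ bounded. Fix finitely many disjoint compact intervals $B_j$ of positive length, with $f\ge f_j>0$ on $B_j$. Let $\delta>0$ be less than half the distance between any two of them. Let $U_j$ be the set of points of $B_j$ at which both side errors are at most $\delta$. Markov's inequality gives $|U_j|\to|B_j|$.

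No side codecell meets two of the sets $U_j$. Restricting the 2DSQ to $U_j$ therefore gives a labeling with $V_j$ vertices, where $\sum V_j\le2K$. Using $J(C_e)\ge\ell_e^n$, then (3), then Hölder's inequality, we obtain
$$n2^r\Delta\ \ge\ c\sum_j\frac{f_j|U_j|^n}{V_j^r}\ \ge\ \frac c{(2K)^r}\Big(\sum_jf_j^{1/n}|U_j|\Big)^n.$$
The sum $\sum f_j^{1/n}|B_j|$ can be made arbitrarily close to $\int f^{1/n}$. Hence $\liminf(2K)^r\Delta_K\ge\kappa c$, and (2) completes the proof. □

*Proof of Proposition 2.* Partition the source interval into intervals $B_j$, and choose $f_j>0$ with $f\le f_j$ on $B_j$. Fix $\eta>0$. On $B_j$ use, with fresh indices, the pattern dilated by
$$t_j=\frac{1+\eta}{2K}\,f_j^{-1/n}\sum_if_i^{1/n}|B_i|.$$
Use the optimal reproduction values of the untruncated pattern. Each side then has at most $\sum_j|B_j|/(2t_j)+O(1)$ codecells, which is at most $K$ for large $K$.

The central distortion is at most $(\alpha+o(1))\sum_jf_jt_j^r|B_j|/(n2^r)$. The sum of the side distortions obeys the same bound with $\beta$ in place of $\alpha$. Finally, let $\eta\to0$ and $\sum f_j^{1/n}|B_j|\to\int f^{1/n}$ slowly as $K$ grows. □

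Both converses start from a minimizing labeling. We use the theorem of Dvoretzky, Wald and Wolfowitz [5] in the following form. Let $g_i$ be finitely many integrable functions on an interval. As $(C_e)$ ranges over the measurable partitions of the interval into a fixed number of parts, the arrays $(\int_{C_e}g_i)_{e,i}$ form a compact set.

**Lemma 1.** Fix two nonempty sides and $L>0$. The minimum of $H$ is attained by a partition of $[0,L]$, with reproduction values $z_v\in[0,L]$.

*Proof.* Let $U$ be the union of the cells of a labeling. The map $x\mapsto|U\cap(-\infty,x]|$ is nondecreasing and 1-Lipschitz, and it carries $U$ onto $[0,L]$ preserving measure. Applying it keeps every $\ell_e$ and increases no $J(S_v)$. We call this *closing the gaps*.

So only partitions of $[0,L]$ need be considered, and we may take $z_v\in[0,L]$. For fixed $(z_v)$ the minimum over partitions exists by [5]. It is continuous in $(z_v)$, so it attains its own minimum. □

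## Appendix B. Proof of Proposition 4

Fix the two sides and $L>0$. By Lemma 1 it suffices to treat a partition of $[0,L]$ and points $z_v$ that minimize
$$H/4=\sum_e\ell_e^2+\sum_v\int_{S_v}|x-z_v|\,dx.$$
Among the minimizers choose one with the fewest equalities $z_v=z_{v'}$ between vertices of the same side. Discard the vertices with $m_v=0$, which only strengthens the bound to be proved. Each $z_v$ is a median, so $S_v$ has measure $h_v=m_v/2$ on either side of $z_v$.

**Lemma 2.** Vertices of the same side have distinct reproduction values.

*Proof.* Suppose $z_v=z_{v'}=z$. Moving points between $C_{vw}$ and $C_{v'w}$ leaves the side cost unchanged. Minimality thus forces $\ell_{vw}=\ell_{v'w}$ for every opposite vertex $w$.

Split each union $C_{vw}\cup C_{v'w}$ afresh, giving its left half, by measure, to $v$. The result is again a minimizer. So $S_v$ and $S_{v'}$ both have measure $h_v=h_{v'}$ to the left of $z$. Each union gives $v$ at least as much measure left of $z$ as it gives $v'$, and strictly more if it has positive measure on both sides of $z$. Hence every union lies on one side of $z$.

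It follows that $S_v$ misses some interval $(z-\eta,z)$. We can then decrease $z_v$ slightly at no cost, which contradicts the choice of the minimizer. □

Number the vertices of each side $1,2,\dots$ by increasing $z_v$. The *level* of the cell $(i,j)$ is $i+j$, and there are $V-1$ levels.

Let $[x,z]$ denote the segment between $x$ and $z$, in either order. Its length is the sum of $|[x,z]\cap S_v|$ over the vertices $v$ of one side. Moreover $\int_{S_v}|[x,z_v]\cap S_v|\,dx=h_v^2$. Therefore
$$H/4=\sum_e\ell_e^2+\sum_vh_v^2+\sum_{v<v'}Y(v,v'),\tag{8}$$
where the last sum is over pairs on the same side, and
$$Y(v,v')=\int_{S_v}|[y,z_v]\cap S_{v'}|\,dy+\int_{S_{v'}}|[x,z_{v'}]\cap S_v|\,dx.$$

For $e=\{a,b\}$ put $t_e=\min\{\ell_e,h_a,h_b\}$, and choose any $T_e\subset C_e$ of measure $t_e$. For $v<v'$ on the same side, let $W(v,v')$ be the planar measure of the pairs $(x,y)$ with $x<y$, $x\in T_{e'}$ and $y\in T_e$, where $e'\ni v'$ and $e\ni v$ have the same level.

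**Lemma 3.** $Y(v,v')\ge2W(v,v')$.

*Proof.* Write $S,z,h$ for the data of $v$, and $S',z',h'$ for those of $v'$. Put $\delta=z'-z>0$. The points $z,z'$ cut the line into left, middle and right zones. The measures of $S$ in these zones have the form $(h,\,h-\mu,\,\mu)$, and those of $S'$ the form $(\lambda,\,h'-\lambda,\,h')$. Let $I$ be the measure of the pairs $(x,y)\in S'\times S$ with $z<x<y<z'$.

A pair $(x,y)\in S'\times S$ is counted once in $Y$ if its zones are (left, left), (left, middle), (middle, right) or (right, right). It is counted twice if $z<x<y<z'$. Otherwise it is not counted. Adding up gives
$$Y/2=\lambda h+\mu h'-\lambda\mu+I.\tag{9}$$

*Case $\lambda\mu=0$.* By symmetry assume $\mu=0$. For a given $x$, the points $y$ counted in $W$ lie in a single set $T_e$ with $e\ni v$, and $t_e\le h$. So the pairs with $x<z$ contribute at most $\lambda h$. The other pairs satisfy $z<x<y<z'$. Thus $W\le\lambda h+I=Y/2$.

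*Case $\lambda\mu>0$.* Let $N$ be the set of $w$ for which $C_{v'w}$ has positive measure in the left zone. Let $N'$ be the set of $w$ for which $C_{vw}$ has positive measure in the right zone. Both sets are nonempty.

Take $w\in N$, and move a subset of the left zone of measure $\eta$ from $C_{v'w}$ to $C_{vw}$. This changes $H/4$ by $2\eta(\ell_{vw}-\ell_{v'w})-\eta\delta+2\eta^2$. Letting $\eta\to0$ gives
$$\ell_{vw}\ge\ell_{v'w}+\delta/2.$$
Furthermore, $C_{vw}$ lies in the left zone. Indeed, $|x-z|-|x-z'|$ equals $-\delta$ there and is larger elsewhere. So exchanging a part of $C_{vw}$ outside that zone with an equal part of $C_{v'w}$ inside it would lower $H$.

Summing over $N$, and arguing symmetrically for $N'$, we get
$$h\ge\sum_{w\in N}\ell_{vw}\ge\lambda+\frac\delta2\,\#N,\qquad h'\ge\sum_{w\in N'}\ell_{v'w}\ge\mu+\frac\delta2\,\#N'.$$
The middle zone has length $\delta$, so $(h-\mu)+(h'-\lambda)\le\delta$. Consequently $\#N=\#N'=1$, and all these inequalities are equalities.

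Thus in the left zone $S$ and $S'$ consist of parts of $C_{vw}$ and $C_{v'w}$ for a single $w$. These two cells have different levels. The same holds in the right zone. So no pair counted in $W$ has both points in the same outer zone, and
$$W\le\lambda(h-\mu)+\lambda\mu+(h'-\lambda)\mu+I=Y/2.\qquad\square$$

We can now finish the proof. Two distinct cells $e,e'$ of the same level are ordered in opposite ways by the two sides. Hence each pair consisting of a point of $T_e$ and a point of $T_{e'}$ is counted in exactly one $W(v,v')$. By (8) and Lemma 3,
$$H/4\ge\sum_e\ell_e^2+\sum_vh_v^2+2\sum_{\{e,e'\}}t_et_{e'},$$
where the last sum is over unordered pairs of distinct cells of the same level.

If $t_e<\ell_e$, then $t_e=h_{v(e)}$ for an endpoint $v(e)$ of $e$. In that case $C_e$ is more than half of $S_{v(e)}$, so the map $e\mapsto v(e)$ is one-to-one. Put $\tilde h_{v(e)}=\ell_e$ for these cells, and $\tilde h_v=h_v$ for all other vertices. The numbers $(t_e,\tilde h_v)$ are a permutation of the numbers $(\ell_e,h_v)$, whose sum is $2L$.

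Let $s_k$ be the sum of $t_e$ over level $k$. Applying the Cauchy–Schwarz inequality to $2V-1$ terms gives
$$H/4\ \ge\ \sum_ks_k^2+\sum_v\tilde h_v^2\ \ge\ \frac{(2L)^2}{2V-1}.\qquad\square$$

## Appendix C. Proof of Proposition 5

Let $r\ge400$, $\rho=\rho_d(r)$ and $\sigma=7/3$. The vector
$$\mathbf x^*=(\tfrac23,1,\tfrac23,\tfrac23,1,\tfrac23)$$
has $M=4$, $F=2+3(2/3)^n$ and $G\le4\sigma^n$. Hence $\rho\le4.7\sigma^r$ and $c\le5\sigma^r$. Corollary 2 and Proposition 3 imply $\rho\ge2^r$, so $c\le3\rho$. Put $\gamma=5^{1/r}$, and note that
$$\gamma\,\frac nr\le e^{2.61/r}\le\frac{150}{149}.\tag{10}$$

It suffices to prove $E\ge-4rc$ for all labelings. Indeed, $E$ is additive over disjoint copies, so many copies of a labeling with $E<0$ would violate this bound.

Fix the two sides. By Lemma 1 and homogeneity, $E$ has a minimizer over all labelings of all lengths. We take it to be a partition of some $[0,L]$, with reproduction values $z_v\in[0,L]$. Add four vertices with empty cells, one of each side at $0$ and one of each side at $L$. This raises $E$ by $4rc$, and we must show that the new value is nonnegative.

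Number all vertices together by nondecreasing $z_v$, with the added vertices as the first two and the last two. Write cells as $(i,j)$ with $i<j$.

**Lemma 4.** The minimizer can be chosen so that:

i) if $i\le i'$, $j\le j'$ and $(i,j)\ne(i',j')$, then $C_{ij}$ lies to the left of $C_{i'j'}$;

ii) $\ell_e\le\gamma$ for all $e$, and $|x-z_v|\le\gamma\sigma/2$ on $S_v$ for all $v$.

*Proof.* Keep the points $z_v$ fixed. Among the partitions with the same measures $\ell_e$ and the same side cost, choose by [5] one that maximizes $\sum(i+j)\int_{C_{ij}}x\,dx$.

We use the usual Monge exchange. For $z\le z'$ the function $|x-z|^r-|x-z'|^r$ is nondecreasing. If i) failed, we could exchange misordered parts of the two cells, of equal measure, without raising the side cost. By minimality the side cost would stay the same, while the maximized sum would increase. This proves i).

Let $e=\{a,b\}$, and delete from $C_e$ a set of measure $\eta$ that shrinks to a density point $x$. Then $E$ changes by at most
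$$-n\eta\big(\rho\ell_e^r+2^r|x-z_a|^r+2^r|x-z_b|^r-c\big)+o(\eta).$$
By minimality the expression in parentheses is nonpositive. Now ii) follows from $c\le3\rho$ and $c\le5\sigma^r$. □

In the next definitions and in Lemmas 5 and 6, lengths are measured in units of $\gamma$. Thus $\ell_e\le1$, and $S_v$ lies within $\sigma/2$ of $z_v$. Every point has a label on each side, so consecutive vertices of the same side are at distance at most $\sigma$. Points of $(z_t+\sigma/2,\ z_{t+2}-\sigma/2)$ could carry only the label $t+1$. Points of $(z_t+\sigma/2,\ z_{t+3}-\sigma/2)$ must lie in the cell $(t+1,t+2)$. Therefore
$$z_{t+2}-z_t\le\sigma,\qquad z_{t+3}-z_t\le\sigma+1.\tag{11}$$

Call $\{t,\dots,t+3\}$ a *window* if $z_{t+3}-z_t\le\sigma$. Merge windows that share a vertex, and call the resulting maximal sets *clusters*.

**Lemma 5.** If the cell $(i,j)$ is nonempty, then $j=i+1$, or $i$ and $j$ lie in the same cluster.

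*Proof.* We have $z_j-z_i\le\sigma$. If $j\ge i+3$, windows start at each of $i,\dots,j-3$, and the claim follows.

Let $j=i+2$. By symmetry assume that $i+1$ is on the side of $j$. The added vertices ensure that there is a next vertex $i'$ on the side of $i$. It satisfies $i'\ge i+3$ and $z_{i'}-z_i\le\sigma$. So a window starts at $i$. □

Hence a vertex outside all clusters has degree at most two. A cluster is joined to the remaining vertices by at most two cells, one from its first vertex to the preceding vertex and one from its last vertex to the following vertex.

A *diamond cluster* is a cluster of four vertices whose outer two are on one side and whose inner two are on the other.

**Lemma 6.** Any other cluster, with $k$ vertices, satisfies
$$\Lambda:=\frac12\sum_{v\text{ in the cluster}}m_v\ \le\ \frac{149}{150}\,k.$$

*Proof.* Let $y_1\le\dots\le y_k$ be its reproduction values. Let $\ell^-$ and $\ell^+$ be the measures of the left and right joining cells. Let $b^-$ be the total measure of the cells whose endpoints are both at or before the first vertex of the cluster. Define $b^+$ in the same way for the last vertex. The internal cells have total measure $B=b^+-b^-$, and
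$$\Lambda=B+\tfrac12(\ell^-+\ell^+).$$

Every cell counted in $b^+$ has an endpoint at or before the $(k-1)$-th vertex of the cluster. All but one have an endpoint at or before the $(k-2)$-th. Since the cells lie in $[0,L]$, we obtain
$$b^+\le y_{k-1}+\tfrac\sigma2,\qquad b^+\le y_{k-2}+\tfrac\sigma2+1,\qquad b^++\ell^+\le y_k+\tfrac\sigma2,\qquad\ell^+\le1.\tag{12}$$
Symmetrically,
$$b^-\ge y_2-\tfrac\sigma2,\qquad b^-\ge y_3-\tfrac\sigma2-1,\qquad b^--\ell^-\ge y_1-\tfrac\sigma2,\qquad\ell^-\le1.\tag{13}$$
In particular,
$$2\Lambda\le B+y_k-y_1+\sigma.\tag{14}$$

*One window.* Here $k=4$. If the sides are split unevenly, there are at most three internal cells. Otherwise there are four, and since the cluster is not a diamond, one of them joins the outer vertices. That cell has measure at most $\sigma-(y_4-y_1)$. In both cases $B\le3+\sigma-(y_4-y_1)$, and (14) gives $\Lambda\le23/6$.

*Two windows.* Here $k\in\{5,6,7\}$, $y_4-y_1\le\sigma$ and $y_k-y_{k-3}\le\sigma$. We bound $B$ by (12) and (13), and then apply (14).

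- For $k=5$, $B\le y_4-y_2+\sigma$, so $2\Lambda\le4\sigma=28/3$.
- For $k=6$, $B\le y_4-y_3+\sigma+2$, so $2\Lambda\le4\sigma+2=34/3$.
- For $k=7$, $B\le y_5-y_3+\sigma+2\le2\sigma+2$ by (11), so $2\Lambda\le5\sigma+2=41/3$.

In all cases so far $\Lambda\le k-1/6$, which suffices.

*At least three windows.* Suppose there are $j+1$ windows, $j\ge2$. Define
$$\Psi_t=\tfrac3{20}(y_t+2y_{t+1}+2y_{t+2}+y_{t+3})+\tfrac1{20}(y_t+y_{t+3}).$$
Add the inequalities (12) with weights $0.3,\ 0.3,\ 0.4,\ 0.1$, and use $y_k\le y_{k-3}+\sigma$. Treat (13) symmetrically. Since $0.7\sigma+0.4=61/30$, this gives
$$b^++\tfrac12\ell^+\le\Psi_{k-3}+\tfrac{61}{30},\qquad b^--\tfrac12\ell^-\ge\Psi_1-\tfrac{61}{30}.\tag{15}$$

Let consecutive windows start at $t$ and $t+d$, so that $1\le d\le3$. Write $\tau_i=y_{i+3}-y_i$. From $t$ to $t+d$ the first parenthesis in $\Psi$ increases by
$$\tau_t+\tau_{t+d}+2\sum_{t<i<t+d}\tau_i\ \le\ 2\sigma+2(d-1)(\sigma+1)=\frac{20d}3-2,$$
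where we used (11). The second parenthesis increases by $(y_{t+d}-y_t)+(y_{t+d+3}-y_{t+3})\le2\sigma$. Hence
$$\Psi_{t+d}-\Psi_t\le d-\tfrac3{10}+\tfrac7{30}=d-\tfrac1{15}.$$
Summing over the $j$ steps and using (15) gives
$$\Lambda\le(k-4)-\frac j{15}+\frac{61}{15}=k-\frac{j-1}{15}.$$
Since $k\le3j+4\le10(j-1)$, the lemma follows. □

Return to the original units, and write $E=\sum_vE_v$ with
$$E_v=\frac\rho2\sum_{e\ni v}\ell_e^n+J(S_v)-nc\,\frac{m_v}2+rc.$$

A vertex outside all clusters has degree at most two. By convexity of $t^n$,
$$E_v\ge c\big[(m_v/2)^n-n(m_v/2)+r\big]\ge0.$$

A diamond cluster $\{t,\dots,t+3\}$ meets only the cells
$$(t-1,t),\ (t,t+1),\ (t,t+2),\ (t+1,t+3),\ (t+2,t+3),\ (t+3,t+4),$$
some of which may be empty. By Lemma 4 i) they occur on the line in this order. Closing the gaps in their union turns them into the intervals $I_0,\dots,I_5$ of Section IV. So the sum of $E_v$ over the cluster is at least $\rho F+G-ncM+4rc$, which is nonnegative by (7).

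For any other cluster, drop the two distortion terms of $E_v$. By Lemma 6 and (10), the sum of $E_v$ over the cluster is at least
$$ck\Big(r-\frac{149}{150}\,n\gamma\Big)\ge0.$$
Thus $E\ge0$ for the enlarged labeling, as required. □

## Appendix D. Proof of Proposition 6

For a diamond $\mathbf x$ put
$$\mathbf y=(x_0+x_1+x_2,\ \ x_3+x_4+x_5,\ \ x_1+x_2+x_3,\ \ x_2+x_3+x_4,\ \ x_1,\ \ x_4).$$
Then $M=\frac12(y_1+y_2)+\frac14(y_3+y_4+y_5+y_6)$. Define
$$\Phi=y_1^n+y_2^n+y_3^n+y_4^n+\rho(y_5^n+y_6^n).$$
By Hölder's inequality, the minimum of $\Phi$ over $\mathbf y\ge0$ with $M=4$ is $4\rho(4/Z)^r$, where
$$Z=\rho^{1/r}\big(2^{-1/r}+\tfrac12\,4^{-1/r}\big)+\tfrac12\,4^{-1/r}.$$
It is attained at a vector proportional to $(2^{1/r},2^{1/r},1,1,\rho^{-1/r},\rho^{-1/r})$.

Fix $\theta>0$, set $\rho=\theta\sigma^r$ with $\sigma=7/3$, and let $r\to\infty$. Then $c/\rho\to1$ and
$$Z=4+\frac1r\Big(\frac72\ln\theta-\frac{17}3\ln2\Big)+O(r^{-2}).$$
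With $\theta_0=2^{34/21}$ it follows that
$$\frac{\min\Phi}{4c}\longrightarrow(\theta_0/\theta)^{7/8}.\tag{16}$$

*Case $\theta>\theta_0$.* The minimizing $\mathbf y$ tends to $(\sigma,\sigma,\sigma,\sigma,1,1)$. For large $r$ it comes from a symmetric diamond $\mathbf x$, and $\mathbf x\to\mathbf x^*$. For this diamond $F=y_5^n+y_6^n+o(1)$ and $G\le y_1^n+\dots+y_4^n$. By (16), $\rho F+G<4c$ for large $r$. Then (7) shows that $\rho_d(r)<\theta\sigma^r$.

*Case $\theta<\theta_0$.* Suppose that $\rho_d(r)<\theta\sigma^r$ along a sequence $r\to\infty$. Then there are diamonds with $M=4$ and $\rho F+G<4c$. Thus $F=O(1)$ and $G=O(\sigma^r)$, which give $x_i\le1+o(1)$ and $y_1,y_2\le\sigma+o(1)$. Since
$$x_1+x_2+x_3+x_4=8-y_1-y_2\ge\tfrac{10}3-o(1),$$
each of $x_1,\dots,x_4$ is at least $1/3-o(1)$.

Let $z$ be the optimal reproduction value of $I_1\cup I_3$. Both intervals have length bounded away from zero, and $J(I_1\cup I_3)=O(\sigma^r)$. So both lie within $\sigma/2+o(1)$ of $z$. The interval $I_2$ between them then lies within $\sigma/2-1/3+o(1)$ of $z$, and
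$$n2^r\int_{I_2}|x-z|^r\,dx=o(\sigma^r).$$
Hence $J(I_1\cup I_3)\ge y_3^n-o(\sigma^r)$. Likewise $J(I_2\cup I_4)\ge y_4^n-o(\sigma^r)$. Therefore $\rho F+G\ge\Phi-o(c)$, which exceeds $4c$ for large $r$ by (16). This is a contradiction.

The two cases together show that $\rho_d(r)/\sigma^r\to\theta_0$. □
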